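# EXPLAINING AN ARBITRARY TEST STATISTIC WITH FEW SEPARABLE CONSTRAINTS: AN ELIMINATION APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract:** A significant result can be explained by the few constraints that raise its p-value the most when added to the null hypothesis. Finding them is NP-hard, and the known guarantees for greedy search restrict the test statistic severely. We allow any fixed statistic and require only that the constraints be independent under the null, or more generally *separable*. A set of constraints is judged by the evidence $\ln(1/p)$ that it leaves. With $O(s^2\log n)$ calls to a black box for p-values, we find at most $s$ out of $n$ constraints whose expected evidence is within a factor $(s+1)/(s+1-k)$ of that of the best $k\le s$ constraints, once a term nearly linear in $s$ is added to the latter. This holds for almost all data sets at any level of significance, however extreme. For $s$ proportional to $k$, any constant improvement of the factor takes exponentially many calls. We also treat the case where only random samples are available and the data departs from the null on at most $k$ constraints. For statistics of bounded precision, polynomially many samples then reduce the evidence to about $k^2$, and a short explanation found in this way must sometimes leave about $k$, both up to logarithmic factors.

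**Keywords:** Hypothesis testing, randomization, significant patterns, approximation algorithms, query complexity.

## 1 INTRODUCTION

A randomization test tells us that a data set is unusual, but not why. Lijffijt, Papapetrou, Vuokko, and Puolamäki [10] made the second question an optimization problem: given a null hypothesis, a test statistic, and a list of constraints, find a few constraints under which the p-value of the data is as large as possible.

This formulation accepts any statistic, but its algorithms are less general. Exhaustive search for $k$ out of $n$ constraints computes about $n^k$ p-values. Greedy search is optimal if the p-value factorizes over the constraints, as it does when they are independent both under the null and given that the statistic is extreme. The second condition rules out patterns that are significant only in combination, and these are often what we want to find.

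We show that the second condition can be dropped, and we determine the resulting approximation factor. The main contributions are the following. The upper bounds assume separable constraints and a statistic that does not change as constraints are added.

- An algorithm that makes $O(s^2\log n)$ p-value calls and approximates the best $k$ constraints by $s$ constraints. On the scale $\ln(1/p)$ it achieves the factor $(s+1)/(s+1-k)$, with an additive error nearly linear in $s$, for almost all significant data sets (Theorem 7).
- A matching lower bound on the factor when $s$ is proportional to $k$ (Theorem 3).
- An algorithm that uses only random samples, for data with an anomaly on $k$ constraints and a statistic of bounded precision. Its cost does not depend on how small the p-value is (Theorem 8).
- A proof that, with samples alone, a short explanation reaching a constant p-value can require $\exp(\Omega(\sqrt k))$ evaluations of the statistic (Theorem 9).

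The upper bounds are informative when the evidence is large compared with the additive error. This is common in data mining, where evidence can grow linearly with the number of observations, while the error in Theorem 7 grows logarithmically.

Section 2 describes the idea and Section 3 discusses earlier work. Section 4 contains the definitions and proofs, and Section 5 applies them to time series and binary matrices.

## 2 FRAMEWORK

Consider twelve monthly readings that are independent and uniform on $q$ values under the null. Let the statistic be 1 if the readings of February, May, and November sum to zero modulo $q$, and 0 otherwise. Suppose it is 1 on the test sample. The p-value is 1 if all three months are constrained, and $1/q$ otherwise. No single month changes it, so a search that starts from the empty set has nothing to follow.

We start instead with all constraints in place and release them in blocks. In each round the remaining constraints are split into $s+1$ blocks. The *cost* of a block is roughly the evidence that returns when it is released. We release one block, chosen with probability inversely proportional to its cost.

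Two observations drive the analysis. First, every block contributes equally to the expected cost of a round, and at most $k$ blocks meet the best explanation. The total cost is therefore at most $(s+1)/(s+1-k)$ times the cost paid on irrelevant blocks. Second, an irrelevant block is expensive only through a coincidence in the data, and releasing the block uses that coincidence up. These costs are controlled by a supermartingale, whatever the statistic and whatever mistakes were made earlier.

## 3 RELATED WORK

Constrained randomization for data mining was developed by Gionis et al. [4] and Hanhijärvi et al. [5]. The problem studied here is from [10]. The later article [9] shows that it has no efficient algorithm with a finite approximation ratio in general, and gives a ratio for a special case. We avoid this hardness by assuming separability, working on the logarithmic scale, and allowing a small fraction of exceptional data sets.

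With a classifier in place of the statistic, the problem becomes that of probabilistic explanations. These are hard to approximate [17], though tractable for linear models under the uniform distribution [15]. Blanc et al. [2] explain any black box on most uniformly random binary inputs, with size polynomial in its average certificate complexity. Bassan et al. [1] and Koriche and Bounia [8] obtain guarantees for global explanations, in which one set serves all inputs. Guarantees averaged over the null say nothing about data in a far tail of it, which is where significant data lies. Carter et al. [3] use backward selection on single inputs.

Several of our tools are borrowed. Choosing inversely to cost is the Harmonic rule of Raghavan and Snir [12], and our factor has the form of the paging bound of Sleator and Tarjan [14]. A similar trade-off between size and cost is known for graph cuts [6]. It relies on submodularity, which our objective lacks. The hidden-set argument in Theorem 3 follows Svitkina and Fleischer [16]. Test martingales and their relation to p-values are treated in [13]. Algorithm 2 uses the Metropolis rule [11].

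## 4 THEORY

We first fix the notation and the problem. We then give the lower bound, the algorithm that meets it, and the results for sampling.

### 4.1 Formal Definitions

Let $\Omega$ be a finite sample space with null probabilities $Pr(\omega)>0$, and put $N=\ln(1/\min_\omega Pr(\omega))$. For a uniform null, $N=\ln|\Omega|$. The test statistic is an arbitrary function $T:\Omega\to\mathbb R$, and $\omega_0$ is the test sample.

There are $n\ge2$ constraints. For $I\subseteq[n]$, let $f_I(\omega)$ be the information that $I$ holds fixed. We assume that $f_\emptyset$ is constant and that $f_I$ is a function of $f_J$ whenever $I\subseteq J$. The p-value and the *evidence* left by $I$ are

$$p(I)=Pr\big(T(\omega)\ge T(\omega_0)\mid f_I(\omega)=f_I(\omega_0)\big),\qquad \operatorname{ev}(I)=\ln\frac1{p(I)}. \tag{1}$$

Both are functions of the test sample, and $p(I)\ge e^{-N}$.

**Definition 1** *The constraints are* separable *if, for all $J,K\subseteq[n]$, the variables $f_J$ and $f_K$ are conditionally independent under the null given $f_{J\cap K}$.*

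The definition does not involve $T$. It implies that, for every function $g$ of $f_J$ and every $I$ with $J\cap K\subseteq I\subseteq J$,

$$E[g\mid f_K]=E[g\mid f_{J\cap K}],\qquad E[g\mid f_I,f_K]=E[g\mid f_I]. \tag{2}$$

We say that the data has an *anomaly on $K$* if $\omega_0$ is drawn from $Pr(\cdot\mid f_K=a)$ for some value $a$. The value may be arbitrarily unlikely, and $T$ may depend on $K$ and $a$.

### 4.2 Example

In [10], constraint $i$ fixes one property $f_i$ of the data, so that $f_I=(f_i)_{i\in I}$. Such constraints are separable if $f_1,\dots,f_n$ are mutually independent under the null. The row margins of a uniformly random binary matrix are an example. Section 5.2 gives two separable families of a different form.

### 4.3 Problem Definition

Let $\mathrm{OPT}_k=\min_{|K|\le k}\operatorname{ev}(K)$.

**Problem 2 Approximate Maximization Problem.** *Given $k\le s<n$, find a set $L$ with $|L|\le s$ such that $\operatorname{ev}(L)$ is small compared with $\mathrm{OPT}_k$.*

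As in [10], we first assume a black box for $p(I)$ and count the calls to it. Section 4.7 removes this assumption.

### 4.4 Hardness

With $s=ck$, no constant factor below $c/(c-1)$ can be achieved efficiently, even on typical significant data.

**Theorem 3** *Fix $c\ge1$ and $\beta\ge1$ with $\beta(c-1)<c$. There is $\eta>0$ such that the following holds for all large $k$ and all primes $q>2^{(c+1)k}$. Suppose a randomized algorithm returns a set $L$ of at most $s=\lfloor ck\rfloor$ constraints after at most $e^{\eta k}$ exact p-value calls and evaluations of $T$. Then there is a 0–1 statistic on $n\le(c+1)k$ independent uniform coordinates in $\mathbb F_q$, with one constraint per coordinate, such that for $\omega_0$ uniform in $\{T=1\}$, with probability at least $0.9$,*

$$\operatorname{ev}(L)\ge\beta\,\mathrm{OPT}_k+\eta k\ln q .$$

**Proof** Choose $0<\theta<1/(c+1)$ with $\beta\,(1-1/(c+\theta)+\theta)<1$. Put

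$$\rho=\lceil\theta k\rceil,\qquad n=s+\rho,\qquad r=\lceil(1-k/n+\theta)\rho\rceil .$$

For some $0<\eta\le\theta^3$ and all large $k$, we have $1\le r\le\rho$ and $\rho-\beta r\ge\eta k$.

Draw a uniform $k$-subset $K$ of $[n]$, and build a $\rho\times n$ matrix $H$ column by column. First choose the columns outside $K$ in a fixed $r$-dimensional space, each avoiding all proper subspaces of that space spanned by earlier columns. Then choose the columns in $K$, each avoiding all proper subspaces of $\mathbb F_q^\rho$ spanned by earlier columns. This is possible because $q>2^n$. Finally, multiply the columns by independent uniform nonzero scalars. A set $X$ of columns has

$$\operatorname{rank}(X)=\min\big\{\rho,\ \min(|X\setminus K|,r)+|X\cap K|\big\}.$$

Draw $\omega_0$ uniformly and independently of $H$, and let $T(\omega)=1$ exactly when $H\omega=H\omega_0$. Given $T$, the test sample is uniform in $\{T=1\}$. We have $\operatorname{ev}(I)=\operatorname{rank}([n]\setminus I)\ln q$, so $\mathrm{OPT}_k\le\operatorname{ev}(K)\le r\ln q$.

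Call $X$ *revealing* if its rank is less than $\min(|X|,\rho)$. In that case more than $r$ of its first $\min(|X|,\rho)$ elements lie outside $K$. For a fixed $X$ this has probability at most $e^{-2\theta^2\rho}\le e^{-2\theta^3k}$, by Hoeffding's inequality for sampling without replacement [7]. For a fixed $\omega\ne\omega_0$, the random scalars make $T(\omega)=1$ with probability at most $1/(q-1)$.

Run the algorithm with the answers $p(I)=q^{-\min(n-|I|,\rho)}$ and $T(\omega)=\mathbf 1[\omega=\omega_0]$. Its queries and output are then independent of $K$ and $H$. By a union bound, with probability at least $0.9$ all these answers are correct and $[n]\setminus L$ is not revealing. Since $n-|L|\ge\rho$, we then have $\operatorname{ev}(L)=\rho\ln q$. Averaging gives a fixed $T$ with the stated property. ∎

### 4.5 Algorithm to Solve Problem 2

Algorithm 1 needs only estimates $\hat p$ with $p/2\le\hat p\le2p$.

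**Algorithm 1** The elimination algorithm.

> ELIMINATE($s$) {Input: $s$, number of constraints. Output: $L$, a set of at most $s$ indices.}
> Let $J\leftarrow[n]$.
> **while** $|J|>s$ **do**
> &emsp;Split $J$, by a fixed rule, into $s+1$ blocks whose sizes differ by at most one.
> &emsp;For each block $B$, let $w(B)\leftarrow\ln\big(1+4\hat p(J)/\hat p(J\setminus B)\big)$.
> &emsp;Draw a block $B$ with probability proportional to $1/w(B)$.
> &emsp;Let $J\leftarrow J\setminus B$.
> **end while**
> **return** $L=J$

Each round removes at least a fraction $1/(2s+2)$ of $J$, and starts with $|J|\ge s+1$. The largest possible number of rounds, $R$, therefore satisfies

$$R+1\le2(s+1)\ln\frac n{s+1}+2\le2(s+1)\ln n. \tag{3}$$

The algorithm thus makes $O(s^2\log n)$ calls.

### 4.6 Approximation Guarantee

Throughout this section the constraints are separable and $1\le s<n$. Put

$$\Delta=2(s+1)\ln n\cdot\ln\big(16(s+1)(N+2)\big).$$

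Let $w_{\rm all}$ be the total cost of the released blocks, and let $w_K$ be the total cost of those that are disjoint from $K$.

**Lemma 4** *For every test sample and every $K$ of size $k\le s$, the expectations over the choices of the algorithm satisfy*

$$E[w_{\rm all}]\le\frac{s+1}{s+1-k}\,E[w_K].$$

**Proof** Condition on the history and on the estimates of a given round, and let $v=1/\sum_B w(B)^{-1}$. Each block is drawn with probability $v/w(B)$, so it contributes exactly $v$ to the expected cost. There are $s+1$ blocks, and at least $s+1-k$ of them are disjoint from $K$. Sum over the rounds. ∎

The threshold $T(\omega_0)$ in Equation (1) depends on the data. The next lemma handles all thresholds at once.

**Lemma 5** *Let the test sample be drawn from the null. Then $E[1/p(I)\mid f_I]\le N+1$. For $I\subseteq J$, the function $\Lambda(I,J)=E[1/p(I)\mid f_J]$ of $f_J$ satisfies*

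$$p(J)/p(I)\le\Lambda(I,J),\qquad E[\Lambda(I,J)\mid f_I]\le N+1 .$$

**Proof** A p-value satisfies $Pr(p(I)\le u\mid f_I)\le u$. Since $p(I)\ge e^{-N}$,

$$E[1/p(I)\mid f_I]\le1+\int_1^{e^N}\frac{dv}v=N+1 .$$

The tower property gives the same bound for $\Lambda(I,J)$.

Write $p_\omega(I)$ for the p-value of the sample $\omega$. If $f_J(\omega)=f_J(\omega_0)$ and $T(\omega)\ge T(\omega_0)$, then $p_\omega(I)\le p_{\omega_0}(I)$. Hence every $\omega$ with $f_J(\omega)=f_J(\omega_0)$ satisfies

$$\frac{\mathbf 1[T(\omega)\ge T(\omega_0)]}{p_{\omega_0}(I)}\le\frac1{p_\omega(I)} .$$

Averaging over these $\omega$ gives $p(J)/p(I)\le\Lambda(I,J)$. ∎

**Lemma 6** *For every $K$ there is a function $V_K:\Omega\to(0,\infty)$, with $E[V_K\mid f_K]\le1$ under the null, such that every run on every test sample satisfies*

$$\operatorname{ev}([n])+w_K\le\Delta+\ln V_K(\omega_0).$$

**Proof** A *route* is a sequence $[n]=J_0\supset J_1\supset\cdots$ that a complete run can produce. The set of routes does not depend on the data, and it has at most $(s+1)^R$ members. Fix a route, and let $\mathcal T$ be the set of rounds $t$ in which $J_{t-1}\setminus J_t$ is disjoint from $K$. Define

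$$Z_0=\frac1{(N+2)\,p([n])},\qquad Z_t=\frac{1+\Lambda(J_t,J_{t-1})}{N+2},\qquad Z=Z_0\prod_{t\in\mathcal T}Z_t .$$

By Lemma 5, $E[Z_0\mid f_{J_0},f_K]\le1$. For $t\in\mathcal T$, the factor $Z_t$ is a function of $f_{J_{t-1}}$, and $J_{t-1}\cap K\subseteq J_t$. Equation (2) and Lemma 5 give

$$E[Z_t\mid f_{J_t},f_K]=E[Z_t\mid f_{J_t}]\le1 .$$

Notice that this does not require $K\subseteq J_t$. All factors with index larger than $t$ are functions of $f_{J_t}$. We can therefore remove the factors in increasing order of $t$, and obtain $E[Z\mid f_K]\le1$. Let $V_K$ be the average of $Z$ over all routes.

Now take the route of an actual run. By the accuracy of the estimates and Lemma 5, the cost of a round $t\in\mathcal T$ is at most

$$\ln\big(1+16\,p(J_{t-1})/p(J_t)\big)\le\ln\big(16(N+2)Z_t\big).$$

Also $\operatorname{ev}([n])=\ln((N+2)Z_0)$. Hence

$$\operatorname{ev}([n])+w_K\le(R+1)\ln(16(N+2))+\ln Z .$$

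The claim follows from $Z\le(s+1)^RV_K$ and Equation (3). ∎

We can now prove the main result.

**Theorem 7** *Let the constraints be separable, let $T$ be any statistic, and let $L$ be the output of Algorithm 1.*

*(a) Fix any attainable level $p_0$ and any $\delta\in(0,1)$. Outside a set of test samples that has probability at most $\delta$ under $Pr(\cdot\mid p(\emptyset)\le p_0)$, the following holds for all $k\le s$, with the expectation taken over the algorithm:*

$$E[\operatorname{ev}(L)]\le\frac{s+1}{s+1-k}\Big(\mathrm{OPT}_k+\Delta+s\ln(n+1)+\ln\frac1\delta\Big).$$

*(b) Let the test sample be drawn from any distribution $Q$, and let $|K|=k\le s$. Let $D_K$ be the Kullback–Leibler divergence of $Q(\cdot\mid f_K)$ from $Pr(\cdot\mid f_K)$, averaged under $Q$. Then, over the sample and the algorithm,*

$$E[\operatorname{ev}(L)]\le\frac{s+1}{s+1-k}\,(D_K+\Delta).$$

*(c) If the data has an anomaly on $K$, then $D_K=0$, and*

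$$E[\operatorname{ev}(L\cap K)]\le E[\operatorname{ev}(L)]+s\ln(n+1)+\ln(N+1).$$

**Proof** Releasing $B$ increases the evidence by $\ln(p(J)/p(J\setminus B))\le w(B)$. Thus $\operatorname{ev}(L)\le\operatorname{ev}([n])+w_{\rm all}$. Since $\operatorname{ev}([n])\ge0$, Lemmas 4 and 6 give, for every test sample and every $K$ with $|K|\le s$,

$$E[\operatorname{ev}(L)]\le\frac{s+1}{s+1-|K|}\big(\Delta+\ln V_K(\omega_0)\big). \tag{4}$$

(a) Let $A$ be the set of samples with $p(\emptyset)\le p_0$. If $\omega_0\in A$, then $\{T\ge T(\omega_0)\}\subseteq A$, so $p(K)\le Pr(A\mid f_K)$. Under the null, therefore,

$$E\big[\mathbf 1_A\,p(K)V_K\big]\le E\big[Pr(A\mid f_K)\,V_K\big]\le Pr(A).$$

There are at most $(n+1)^s$ sets $K$ of size at most $s$. By Markov's inequality, with probability at least $1-\delta$ given $A$, all of them satisfy $p(K)V_K\le(n+1)^s/\delta$. Apply Equation (4) to a set attaining $\mathrm{OPT}_k$.

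(b) Let $g(\omega)=Q(\omega\mid f_K)/Pr(\omega\mid f_K)$. Jensen's inequality gives $E_Q[\ln(V_K/g)]\le\ln E_Q[V_K/g]\le0$. Hence $E_Q[\ln V_K]\le E_Q[\ln g]=D_K$. Now average Equation (4).

(c) The two conditional distributions agree, so $D_K=0$. By Lemma 5,

$$\frac{p(L)}{p(L\cap K)}\le\sum_{|I|\le s}\Lambda(I\cap K,I).$$

By Equation (2) and Lemma 5, each term has expectation at most $N+1$ given $f_K$. Take logarithms and apply Jensen's inequality. ∎

For example, if $k$ constraints raise the p-value to $\alpha$, then part (a) finds $2k$ constraints that leave expected evidence at most $2\ln(1/\alpha)+O(k\log n\log(k(N+2))+\log(1/\delta))$, whatever the initial p-value. Part (c) says that the truly anomalous constraints in $L$ do essentially all of the explaining.

In the instances of Theorem 3, the additive term of part (a) grows only as $\log\log q$, while the excess grows as $\log q$. The factor in Theorem 7 is therefore asymptotically optimal for every fixed ratio $s/k>1$.

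### 4.7 Relation to Sampling

An empirical p-value cannot be much smaller than the reciprocal of the number of samples, so sampling does not provide the black box used above. We now show that an anomaly can be explained without estimating any small probability.

A *move of duration $u$* from $\omega$ draws a set $B$ that contains each index independently with probability $1-e^{-u}$. It then draws $\omega'$ from the null, subject to $f_{[n]\setminus B}(\omega')=f_{[n]\setminus B}(\omega)$. This is one call to the randomization method. By Equation (2), successive moves with sets $B$ and $B'$ have the same effect as one move with $B\cup B'$, so durations add.

A *probe* is a move whose duration is uniform in $[0,1/k]$. Let $t=T(\omega_0)$, and let $\varphi(\omega)$ be the probability that a probe from $\omega$ ends in $\{T\ge t\}$.

Suppose that $T$ takes at most $W$ values. Given $\delta\in(0,1)$, put $\theta=\delta/66$ and $\lambda=\ln(6n/\delta)$. Let $\gamma$ be the least positive integer with

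$$\theta\gamma/2\ge k\ln(90\gamma\lambda)+\ln(6W/\delta),$$

and put

$$h=\frac1{2k\gamma},\quad R_1=\Big\lceil\frac{88\gamma\lambda}h\Big\rceil,\quad R_2=\Big\lceil\frac2\theta\ln\frac6\delta\Big\rceil,\quad \ell=\frac{16\ln(22\gamma)}h .$$

**Algorithm 2** The sampling algorithm.

> WALK($k,\delta$) {Output: a set of constraint indices.}
> Let $\omega\leftarrow\omega_0$ and $L\leftarrow[n]$.
> **repeat** $R_1$ **times**
> &emsp;Make a move $(B,\omega')$ of duration $h$ from $\omega$.
> &emsp;With probability $\min\{1,e^{\gamma(\varphi(\omega')-\varphi(\omega))}\}$, let $\omega\leftarrow\omega'$ and $L\leftarrow L\setminus B$.
> **end repeat**
> Make $R_2$ probes $(B,\omega')$ from $\omega$.
> **return** $L\setminus B$ for the first probe with $T(\omega')\ge t$, and fail if there is none

**Theorem 8** *Let the constraints be separable, let $T$ take at most $W$ values, and let the data have an anomaly on an unknown set of size at most $k$. Algorithm 2 can be run with $\mathrm{poly}(k,\log n,\log W,1/\delta)$ moves and evaluations of $T$. With probability at least $1-\delta$, over the data and the algorithm, it returns a set $I$ with*

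$$|I|\le\ell=\tilde O\big(k(k+\log W)/\delta\big),\qquad \operatorname{ev}(I)=O(\ell\log n).$$

*Here $\tilde O$ hides factors polylogarithmic in $k$, $1/\delta$, $\log n$, and $\log W$.*

**Proof** We bound six kinds of failure, each by $\delta/6$. Until the last step we assume that $\varphi$ is known exactly. Let the anomaly be $f_K=a$. For $S\subseteq K$, let $P_S$ be the null conditioned on the value of $f_S$ determined by $a$.

*Start.* We have $\varphi(\omega_0)=E_B[p([n]\setminus B)]$, and a probe misses $K$ with probability at least $1/e$. If $\varphi(\omega_0)<\theta$, then, given $B\cap K=\emptyset$, the event $p([n]\setminus B)\le2e\theta$ has probability at least $1/2$ over $B$. For each such $B$, this event has probability at most $2e\theta$ over the data, because the p-value is valid under $P_K$. By Markov's inequality, $\varphi(\omega_0)<\theta$ has probability at most $4e\theta\le\delta/6$.

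*Size.* Since durations add, a move of duration $h$ from any $\omega$ satisfies

$$E[\varphi(\omega')]\ge\varphi(\omega)-kh=\varphi(\omega)-\frac1{2\gamma}.$$

As $0\le\varphi\le1$, the event $\varphi(\omega')\ge\varphi(\omega)-1/\gamma$ has probability at least $1/(4\gamma)$. Every move is therefore accepted with probability at least $1/(11\gamma)$.

If $|L|>\ell$, the Chernoff bound shows that $|B\cap L|<h|L|/4$ has probability at most $e^{-h|L|/16}\le1/(22\gamma)$. With probability at least $1/(22\gamma)$, then, the round removes at least a fraction $h/4$ of $L$. So each round multiplies the expectation of $|L|\,\mathbf 1[|L|>\ell]$ by at most $1-h/(88\gamma)$. At the end, $|L|>\ell$ has probability at most $ne^{-\lambda}=\delta/6$.

*Domination.* Fix a value $t$ and run the walk with this threshold, whatever $T(\omega_0)$ is. Let $\mu_j(S,\omega)$ be the probability that $\varphi(\omega_0)\ge\theta$ and that, after $j$ rounds, the state is $\omega$ and $L\cap K=S$. Put $\pi_S(\omega)=e^{\gamma(\varphi(\omega)-\theta)}P_S(\omega)$. We claim that

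$$\mu_j(S,\omega)\le(jh)^{|K\setminus S|}\,\pi_S(\omega). \tag{5}$$

This holds for $j=0$, with $0^0=1$. For the induction, apply one round to the measure $\pi_S$, with $B$ fixed.

- If $B\cap S=\emptyset$, the move is reversible for $P_S$, so the Metropolis rule preserves $\pi_S$.
- If $B\cap S\ne\emptyset$, the rejected mass is at most $\pi_S$. By Equation (2), the move takes $P_S$ to $P_{S\setminus B}$. The acceptance probability is at most $e^{\gamma(\varphi(\omega')-\varphi(\omega))}$, so the accepted mass is at most $\pi_{S\setminus B}$.

For $S'\subsetneq S$, the event $S\setminus B=S'$ has probability at most $h^{|S\setminus S'|}$. The new coefficient of $\pi_{S'}$ is thus at most

$$\sum_{S'\subseteq S\subseteq K}h^{|S\setminus S'|}(jh)^{|K\setminus S|}=((j+1)h)^{|K\setminus S'|},$$

which proves Equation (5).

On the event $\varphi(\omega_0)\ge\theta$, the law of the actual run is bounded by the sum of these measures over the at most $W$ values of $t$. At $j=R_1$, their coefficients sum to at most

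$$W(1+R_1h)^k\le W(90\gamma\lambda)^k\le(\delta/6)\,e^{\theta\gamma/2}.$$

Hence, with probability at most $\delta/6$, the walk starts with $\varphi\ge\theta$ and ends with $\varphi<\theta/2$. If it ends with $\varphi\ge\theta/2$, all $R_2$ probes fail with probability at most $\delta/6$.

*Evidence.* Consider one probe $(B,\omega')$, and let $I=L\setminus B$ and $S'=I\cap K$. No accepted move has changed $f_I$, and neither has the probe. Therefore $p(I)=Pr(T\ge t\mid f_I=f_I(\omega'))$.

By Equation (5), on the event $\varphi(\omega_0)\ge\theta$, the joint law of $(t,S',\omega')$ is bounded by a measure of total mass at most $e^{2\gamma}$, under which $\omega'$ has law $P_{S'}$ given $(t,S')$. For fixed $t$, $S'$, $I\supseteq S'$, and $\beta>0$, conditioning on $f_I$ shows that

$$P_{S'}\big(T\ge t\text{ and }Pr(T\ge t\mid f_I)\le\beta\big)\le\beta .$$

The probability that $\varphi(\omega_0)\ge\theta$ and the output has $|I|\le\ell$ and $p(I)\le\beta$ is thus at most $R_2e^{2\gamma}(n+1)^\ell\beta$. Choose $\beta$ to make this $\delta/6$. Then $\ln(1/\beta)=O(\ell\log n)$.

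*Estimation.* Estimate each needed value of $\varphi$ within $\delta/(24\gamma R_1)$ by fresh probes. Polynomially many probes make all estimates accurate, except with probability $\delta/12$. Each acceptance probability then changes by at most $\delta/(12R_1)$. The actual and the exact walk can therefore be coupled to agree, except with probability $\delta/6$. ∎

Under an anomaly on $K$ we have $p(K)\ge\alpha$ with probability at least $1-\alpha$. The last theorem shows that sampling cannot efficiently find an explanation this good, even when it may use many more constraints.

**Theorem 9** *There are constants $c,C>0$ such that the following holds whenever $n\ge k^4$ and $C\le\ln M\le c\sqrt k$. Let the null be uniform on $\{\pm1\}^n$, with one constraint per coordinate. Suppose a randomized algorithm accesses $T$ only through at most $M$ evaluations and returns a set $L$ with $|L|\le n^{1/3}$. Then there are a 0–1 statistic and an anomaly on at most $k$ coordinates for which, with probability at least $1/4$,*

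$$\operatorname{ev}(L)\ge ck/\ln^2M .$$

**Proof** Put $\tau=\sqrt k/(960\ln M)$. By the choice of $c$ and $C$, both $\tau$ and $\sqrt k/\tau$ are as large as needed. Let $\pi$ be the standard normal tail probability at $\tau$, and let $m=\lceil1/\pi\rceil$.

Draw the following independently: a uniform test sample $x$; uniform positions $\kappa_1,\dots,\kappa_k\in[n]$; and, for each $j\le m$, a uniform subset $S_j\subseteq[k]$ and a standard Gaussian vector $\sigma_j\in\mathbb R^n$. Put $G_j(y)=\langle\sigma_j,y\rangle/\sqrt n$. *Clause $j$ accepts $y$* if $G_j(y)\ge\tau$ and $y_{\kappa_r}=x_{\kappa_r}$ for all $r\in S_j$. Let $T(y)=1$ exactly when some clause accepts $y$. The statistic depends on $x$ only through its values on $K=\{\kappa_1,\dots,\kappa_k\}$. Given these values and the other random choices, $x$ has an anomaly on $K$.

Let $\tau'=\tau-1/(20\tau)$. Let $E_j$ be the event that $G_j(x)\ge\tau$ and $G_i(x)<\tau'$ for all $i\ne j$. The normal hazard rate is at most $2\tau$ on $[\tau',\tau]$, so the tail at $\tau'$ is at most $1.11\pi$. The disjoint events $E_j$ therefore have total probability at least $m\pi(1-1.11\pi)^{m-1}\ge0.32$.

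Condition on $E_j$, so that $T(x)=1$. Since $\pi\ge e^{-k}$ and $n\ge k^4$, standard tail bounds give, with conditional probability at least $0.99$,

$$|S_j|\le2k/3,\qquad\|\sigma_j\|_2^2\le2n,\qquad\|\sigma_j\|_\infty\le n^{1/7}.$$

Fix such $S_j$ and $\sigma_j$, together with $x$, the positions $(\kappa_r)_{r\in S_j}$, and the coins of the algorithm. Run the algorithm on clause $j$ alone. Its queries and its output $L$ are now fixed.

Let $y$ differ from $x$ in a fraction $d$ of the coordinates. Each $r\notin S_j$ independently makes a given clause $i\ne j$ reject with probability $d/2$. The event $G_i(x)<\tau'$ has probability at least $1/2$. So clause $i$ accepts $y$ with conditional probability at most

$$2\,Pr\big(G_i(y)\ge\tau,\ G_i(x)<\tau'\big)\,(1-d/2)^{k/3}. \tag{6}$$

Put $d_0=1/(80\tau\sqrt k)$. If $d>d_0$, the last factor is at most $e^{-d_0k/6}=M^{-2}$. If $d\le d_0$, then, given any value $G_i(y)\ge\tau$, the variable $G_i(x)$ is normal with mean at least $\tau-1/(40\tau)$ and variance at most $4d_0$. It falls below $\tau'$ with probability at most $e^{-\sqrt k/(160\tau)}\le M^{-2}$.

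In both cases (6) is at most $2\pi M^{-2}$. Summing over the other clauses and the queries, the run on $T$ differs from the run on clause $j$ with probability at most $2/M\le0.01$.

It remains to bound $p(L)$. Let $y$ agree with $x$ on $L$ and be uniform elsewhere. The coordinates in $L$ contribute at most $n^{1/3+1/7-1/2}\le1$ to $G_j(y)$. By Hoeffding's inequality, clause $j$ accepts with probability at most $e^{-(\tau-1)^2/4}$.

We also have $d\ge1/3$, except with probability at most $e^{-k/18}$. By (6), the other clauses contribute at most $4e^{-k/18}$ to $p(L)$ in expectation, and hence at most $400e^{-k/18}$ with probability at least $0.99$.

Altogether, $p(L)\le e^{-\tau^2/5}$ with probability at least $0.32\cdot0.97>1/4$. Averaging fixes the statistic and the anomaly. ∎

## 5 APPLICATIONS

We check separability in the two domains considered in [10].

### 5.1 Time Series

Divide a series into $n$ segments that the null randomizes independently, for instance by shuffling within each segment. Let constraint $i$ fix segment $i$, or any summary of it. These constraints are independent, so Theorem 7 applies to every statistic, including those that compare distant segments. The guarantee is useful for long segments, each of which can carry much evidence. For twelve monthly means the additive term dominates, and exhaustive search is the right method.

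### 5.2 Binary Matrices

**Itemset frequencies.** Let the null shuffle the columns of an $m\times n$ binary matrix independently, so that the column margins are preserved. Let $f_I$ record the frequencies of all itemsets contained in the attribute set $I$. By inclusion–exclusion, this is the multiset of rows restricted to $I$.

These constraints are separable. Given the columns in $J\cap K$, the variables $f_J$ and $f_K$ depend on disjoint further columns and are independent. Their conditional laws do not change when the rows of the given columns are permuted together, so they depend only on $f_{J\cap K}$.

Here $N\le mn$. Take $s=2k<n$, any statistic, and any level of significance. For all but a fraction $\delta$ of the matrices significant at that level, Algorithm 1 finds at most $2k$ attributes with

$$E[\operatorname{ev}(L)]\le2\,\mathrm{OPT}_k+O\big(k\log n\log(mn)+\log(1/\delta)\big).$$

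**Submatrices.** Let the cells be independent fair coins. Let $I$ be a set of rows and columns, and let $f_I$ be the submatrix that they span. The submatrices of $J$ and $K$ overlap exactly in that of $J\cap K$, so these constraints are separable too.

Suppose a $k\times k$ block is overwritten with arbitrary fixed values. By Theorem 7(b), Algorithm 1 finds at most $4k$ rows and columns that leave expected evidence $O(k\log^2(mn))$, for every statistic. The initial evidence can be far larger. For a block of ones, with $T$ the side of the largest all-ones square submatrix, a union bound gives $\operatorname{ev}(\emptyset)\ge k^2\ln2-k\ln(mn)$.

## 6 CONCLUSIONS AND FUTURE WORK

For separable constraints, a significant result can be explained approximately with few p-value calls and no assumption on the fixed test statistic. On typical significant data with strong evidence, the best factor achievable with polynomially many calls and $ck$ constraints is $c/(c-1)$, for each fixed $c>1$ as $k$ grows.

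Three questions remain open. We do not know how much of the additive term in Theorem 7 is necessary. For sampling, there is a gap between about $k$ and about $k^2$ in the evidence that remains. Finally, our proofs do not cover matrices with both margins fixed, arbitrary overlapping itemsets, or statistics that are recomputed as constraints are added.
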